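\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsthm,amssymb,amsmath}

\newcommand{\EE}{\mathrm{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Truthful Incentives in Supervision Trees: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider crowdsourcing schemes in which workers form a tree, and each worker is penalized for disagreeing with her parent on a shared task.
De Alfaro, Faella, Polychronopoulos, and Shavlovsky proved that a penalty that does not depend on the depth keeps the equilibrium error probability of every proficient worker below a threshold $\eps<1/2$.
Their theorem assumes independent mistakes, convex differentiable effort costs, a supervisor with error probability below $\eps$, and a crowd that is proficient on average.
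We prove it in two paragraphs, with the same bound on the penalty, for homogeneous and heterogeneous crowds at once.
The proof computes neither the loss of a worker nor her best response: it only bounds the value of correcting one mistake.
For tasks with two solutions and identical workers with strictly convex effort, the same observation gives a short proof that the bound is tight.
We also shorten the proof for quantitative tasks, under the original assumptions of an unbiased supervisor and zero average bias.
\end{abstract}

\section{Introduction}

A crowd can evaluate far more items than any supervisor can check.
Accurate work takes effort, so workers who do not expect to be checked have little reason to be accurate.
De Alfaro, Faella, Polychronopoulos, and Shavlovsky \cite{source} address this difficulty by letting the workers check one another.
They place the supervisor at the root of a tree of workers, and they charge a penalty $C$ to any worker who disagrees with her parent on a task that both perform.

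Their main theorem concerns \emph{binary-verifiable} tasks, whose solutions are either right or wrong.
Suppose that mistakes occur independently, and that a worker performs $k$ tasks, paying a convex differentiable cost $f(e)$ per task for error probability $e$.
If the supervisor errs with probability less than $\eps<1/2$, and $C\ge k|f'(\eps)|/(1-2\eps)$, then in every equilibrium all workers err with probability less than $\eps$ \cite[Theorem 3]{source}.
When effort functions differ, the guarantee holds for the proficient workers, provided that the population is proficient on average \cite[Theorem 5]{source}.

The original proof, which is the only earlier one known to us, solves the optimization problem of each worker.
A lemma writes the expected loss in closed form, with an auxiliary constant for the event that worker and parent are both wrong.
It then takes a minimizer, solves the first-order equation for $f'$, and bounds the result.
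One induction handles homogeneous populations.
Heterogeneous populations need an identity for the average of the loss over the types of the parent, and a second induction.

We show that the optimization problem can be bypassed.
Correcting a mistake saves a worker $C$ when her parent is right, and costs her at most $C$ when her parent is wrong.
If the parent is wrong with probability $q<\eps$, a correction is therefore worth at least $(1-2q)C$, and this is more than an inaccurate worker has to pay for it.
We keep the induction on the tree from \cite{source}.
The loss formula, its auxiliary constant, and the existence of an interior minimizer are no longer needed.
Moreover, it does not matter \emph{why} the parent is wrong.
An unknown type or a mixed strategy enters only through the number $q$, so the averaging identity and the second induction disappear as well.

We then turn to the tightness of the bound \cite[Theorem 4]{source}.
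For tasks with two solutions, our estimate of the value of a correction is exact.
If the workers share a strictly convex effort function and the penalty is too small, then $1-2e$ shrinks geometrically down the tree until $e$ exceeds $\eps$.
This one inequality replaces the estimates of successive differences in \cite[Appendix B]{source}.
It also yields examples for every $\eps<1/2$, whereas the earlier calculation assumes $\eps<1/4$.

Finally, we treat \emph{quantitative} tasks, with an unbiased supervisor and a population of zero average bias \cite[Theorem 8]{source}.
Here our argument is the original one, with the decomposition into bias and variance removed.
We do not revisit the results of \cite{source} on the information given to workers, or on the complexity of task assignment.
Our proofs use no result from the literature.

\section{Related Work}

Review trees were proposed for peer grading in \cite{grading}.
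The models that we use, the penalty bound, the notion of proficiency, and the idea of arguing from the root downwards are all taken from \cite{source}.
The comparison of marginal effort with marginal penalty also underlies Lemma 1 of that paper.
Our contribution is a more direct route to this comparison, together with the tightness argument.

Other mechanisms also rely on a limited amount of trusted work.
The study in \cite{gao} compares random spot checks with peer prediction.
The mechanism of \cite{goel} passes estimates of accuracy along a chain of workers and obtains a form of dominant-strategy truthfulness; its analysis assumes binary effort and a large number of shared tasks.
The work in \cite{ichihashi} derives monitoring hierarchies as the cheapest contracts that induce effort by iterated dominance, again with binary effort.
In our setting effort is continuous, and each worker is evaluated on a single task.

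The factor $1-2q$ is familiar from learning with classification noise \cite{angluin}.
If binary labels are flipped independently with probability $q$, then differences in error rate, measured against the noisy labels, shrink by this factor.
We use a one-sided form of this fact that holds for any number of solutions.
To compare two error probabilities, we use the standard coupling through a uniform random variable.

In the economics of organizations, the geometric loss of control across the layers of a hierarchy goes back to Williamson \cite{williamson}.
In his model the fraction of control that survives a layer is a parameter.
In our tightness proof, the corresponding factor is the ratio of the penalty to a critical value.

\section{Crowdsourcing Models}

We recall the two models of \cite{source}.
In both, a worker is evaluated on one of her tasks by a \emph{superior}, who is either the supervisor or another worker.
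She uses the same strategy on all her tasks, and her \emph{loss} is her total effort plus her expected penalty.
The behavior of the supervisor is fixed.

The \emph{type} of a worker is her effort function $f$.
Types are drawn independently from a distribution $\FF$, and each worker knows only her own; functions of the type are assumed measurable.
By an \emph{equilibrium} we mean an interim Bayes-Nash equilibrium, in which every type of every worker plays a best response.
If $\FF$ is concentrated on one function, this is a Nash equilibrium.
Workers may randomize independently, in which case statements about their play hold with probability one.

\subsection{The Binary-verifiable Model}

Each task has a set of possible solutions, exactly one of which is correct.

\smallskip\noindent{\bf Effort Function.}
Error probability $e\in J=(0,1]$ costs $f(e)\ge 0$ per task, where $f$ is non-increasing, convex, and differentiable.
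Thus $|f'|$ is non-increasing.
Everything below also holds for $J=(0,1/2]$, the range relevant to the heterogeneous populations of \cite{source}.

\smallskip\noindent{\bf Strategies.}
A worker chooses $e\in J$, and she is \emph{truthful} if $e<\eps$.
On each task she has a wrong solution $b$ and a variable $Z$ that is uniform on $[0,1]$ and independent of everything else.
She answers $b$ if $Z<e$, and she answers correctly otherwise.
The supervisor answers in the same way, with a fixed error probability that may be zero.
The wrong solutions may be random and correlated across participants, but they do not depend on $e$.%
\footnote{This spells out the assumptions behind the loss formula in \cite[Lemma 1]{source}. The constant $D\in[0,C]$ of that formula is $C$ times the probability that the wrong solutions of the worker and of her superior differ.}

\smallskip\noindent{\bf Supervision.}
A worker pays $C>0$ if she and her superior answer their shared task differently, and nothing otherwise.

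\subsection{The Quantitative Model}

Here answers are real numbers, and the \emph{error} of an answer is its signed difference from the true value.

\smallskip\noindent{\bf Effort Function.}
Mean square error $v>0$ costs $f(v)\ge0$ per task, where $f$ is decreasing and strictly convex.

\smallskip\noindent{\bf Strategies.}
A worker chooses $v$, and she is \emph{truthful} if $v<\eps$.
Her mean error, or \emph{bias}, may depend on her type and strategy.
Her error is independent of the types and errors of the other participants.

\smallskip\noindent{\bf Supervision.}
If a worker and her superior have errors $X$ and $Y$ on their shared task, the worker pays $c(X-Y)^2$, where $c>0$.

\section{Hierarchical Supervised Schemes}

\begin{definition}
A \emph{supervision tree} is a finite rooted tree whose root is the supervisor and whose other nodes are workers.
The superior of a worker is her parent, and her \emph{level} is her distance from the root.
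\end{definition}

In \cite{source} the tasks are attached to the tree as leaves, and the branching factor $k$ is the number of tasks per worker.
We need only this number, and not the shape of the tree.

\subsection{The Binary-verifiable Model}

We first prove one theorem for arbitrary populations.
We then read off the homogeneous and the heterogeneous statements of \cite{source} as special cases.

\begin{theorem}\label{th-main}
Let $\eps\in(0,1/2)$.
Consider a supervision tree in which every worker performs at most $k$ tasks, and the supervisor has error probability less than $\eps$.
Suppose that each type $f$ is assigned a number $\sigma_f\in J$, so that
\begin{equation}\label{eq-hyp}
  k\,|f'(\sigma_f)|\le(1-2\eps)\,C
  \qquad\text{and}\qquad
  \EE_{f\sim\FF}[\sigma_f]\le\eps .
\end{equation}
Then, in every equilibrium, every worker of type $f$ plays an error probability $e<\sigma_f$.
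\end{theorem}

\begin{proof}
Fix an equilibrium and a worker $u$.
Let $q$ be the overall probability that her superior is wrong on their shared task; by independence, $q$ is the same for all types of $u$.
It suffices to show that if $q<\eps$, then each type $f$ of $u$ plays $e<\sigma_f$.
Indeed, $u$ is then wrong with overall probability $\EE[e]<\EE[\sigma_f]\le\eps$, so the claim passes from the supervisor down the whole tree.

Let $q<\eps$ and $e\ge\sigma_f$, and let $u$ switch from $e$ to $e-\delta$, where $0<\delta<e$.
Her answer to the shared task changes exactly when $e-\delta\le Z<e$, and it then changes from wrong to correct.
This happens with probability $\delta$, independently of the superior.
The correction saves $C$ if the superior is right, and costs at most $C$ if the superior is wrong.
Since $|f'(e)|\le|f'(\sigma_f)|$, we obtain
\[
  \text{expected penalty saved}\;\ge\;(1-2q)\,C\delta ,
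  \qquad
  \text{effort added}\;\le\;(1-2\eps)\,C\delta+o(\delta).
\]
As $q<\eps$, the switch is profitable for small $\delta$, so $e$ is not a best response.
\end{proof}

\noindent{\bf Homogeneous worker population.}
If all workers have the same effort function $f$, take $\sigma_f=\eps$.
Condition \eqref{eq-hyp} becomes
\begin{equation}\label{eq-bound}
  C\;\ge\;\frac{k\,|f'(\eps)|}{1-2\eps}\;=\;\frac{f'(\eps)\,k}{2\eps-1},
\end{equation}
and the conclusion is that every worker is truthful in every Nash equilibrium.
This is Theorem 3 of \cite{source}.

The next theorem shows what happens when the penalty is too small.
Its proof is in Appendix~\ref{app-tight}.

\begin{theorem}\label{th-tight}
Let $\eps\in(0,1/2)$.
Consider a supervision tree in which every task has two solutions, and all workers perform $k$ tasks with the same strictly convex effort function $f$.
Suppose that
\[
  C\;<\;C^*:=\inf_{0<x\le\eps}\frac{k\,|f'(x)|}{1-2x}.
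\]
Then, whatever the error probability of the supervisor, there is a unique equilibrium.
In it, every worker at a level $l$ with $(C/C^*)^l<1-2\eps$ has error probability greater than $\eps$.
\end{theorem}

The value $C^*$ equals the right-hand side of \eqref{eq-bound} whenever the ratio $|f'(x)|/(1-2x)$ is non-increasing on $(0,\eps]$.
This holds for $f(x)=-\ln x$ when $\eps\le1/4$, which covers the example of \cite{source}.
For any $\eps<1/2$, it holds for $f(x)=a\exp(-\beta x)$ with $a>0$ and $\beta=2/(1-2\eps)$, because the ratio has logarithmic derivative $2/(1-2x)-\beta\le0$.
For these functions, every penalty that violates \eqref{eq-bound} leads to error probabilities above $\eps$ in a deep enough complete $k$-ary tree, even under a perfect supervisor.
This proves Theorem 4 of \cite{source}.

\smallskip\noindent{\bf Heterogeneous worker population.}
In \cite{source}, the number $\sigma_f$ is defined by equality in the first condition of \eqref{eq-hyp}.
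A worker is called \emph{proficient} if $\sigma_f\le\eps$, and the population is \emph{proficient on average} if the second condition of \eqref{eq-hyp} holds.
In such a population, Theorem~\ref{th-main} gives $e<\sigma_f\le\eps$ for every proficient worker in every interim Bayes-Nash equilibrium.
This is Theorem 5 of \cite{source}.

\subsection{The Quantitative Model}

In the quantitative model, the property that passes down the tree is the absence of bias.
Let every worker perform $k$ tasks.
As in \cite{source}, we assume that $kf(v)+cv$ has a minimizer $v_f$, which is unique by strict convexity.
A worker is \emph{proficient} if $v_f<\eps$.
The population has \emph{zero average bias} if the error of a worker who has a random type $f\sim\FF$ and plays $v_f$ has mean zero.
To keep losses finite, we assume that $\EE[v_f]$ and the mean square error of the supervisor are finite.

\begin{theorem}\label{th-quant}
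Under these assumptions, consider a supervision tree with an unbiased supervisor and a population of zero average bias.
In every equilibrium, every worker of type $f$ plays $v_f$.
In particular, every proficient worker is truthful.
\end{theorem}

\begin{proof}
Let $Y$ be the error of the superior of a worker $u$, taken over all the superior's randomness, including her type.
Suppose that $\EE[Y]=0$ and $\EE[Y^2]<\infty$, as is the case for the supervisor.
If $u$ plays $v$ and has error $X$, independence gives $\EE[(X-Y)^2]=v+\EE[Y^2]$.
Her loss is thus $kf(v)+cv$ plus a constant, and she plays $v_f$.
Her own error then has overall mean zero and finite mean square, so the claim passes down the tree.
\end{proof}

\section{Conclusions}

In the binary-verifiable model, the incentive provided by a supervision tree rests on one fact: under a superior who is wrong with probability $q$, correcting a mistake is worth at least $(1-2q)C$.
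This fact proves the homogeneous and the heterogeneous theorems of \cite{source} together, without solving for any best response and without strict convexity.
For tasks with two solutions the estimate is exact, and it shows that the bound on the penalty cannot be lowered in general.

\appendix
\section{Proof of Theorem~\ref{th-tight}}\label{app-tight}

\begin{proof}
With two solutions, a correction costs exactly $C$ when the superior is wrong.
Under a superior with error probability $q$, the loss of a worker therefore has derivative $(1-2q)C-k|f'(e)|$.
For $e\le\eps$, this is at most
\begin{equation}\label{eq-slope}
  (1-2q)\,C-(1-2e)\,C^* .
\end{equation}
Since $C<C^*$, the loss is decreasing near $0$.
It is continuous and strictly convex, so it has a unique minimizer in $J$.
These minimizers determine a unique equilibrium, level by level.

Suppose that a worker at level $l$ plays $e\le\eps$ in this equilibrium.
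She cannot gain by raising $e$, so \eqref{eq-slope} is non-negative, that is,
\[
  1-2e\;\le\;\frac{C}{C^*}\,(1-2q).
\]
As $1-2e>0$ and $C<C^*$, this forces $q<e\le\eps$.
The same inequality thus applies to every worker above her.
Chaining the $l$ inequalities up to the supervisor gives $1-2\eps\le1-2e\le(C/C^*)^l$.
\end{proof}

\end{document}
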